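# A short existence proof for extended generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kumar, Sahu and Pani on the solvability of extended generalized complementarity problems. The theorem concerns an upper semicontinuous multivalued mapping from a closed convex cone to another, in Hausdorff topological vector spaces whose pairing is continuous on the product of the cones. The mapping has nonempty closed convex values, sends compact convex sets into compact convex sets, and satisfies Karamardian's coercivity condition. The proof takes two finite subcovers and then a fixed point of one explicit mapping of a simplex. It needs no minimax theorem and no separation of convex sets, and Brouwer's theorem is the only nonelementary result assumed.

*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 47H04, 47J20, 49J40.

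*Keywords.* Complementarity problem, Multivalued mapping, Coercivity, Fixed point theorem.

## 1. Introduction

Optimality conditions, equilibria of games and market equilibria can often be written as complementarity problems. In the classical case one has a mapping $F:\mathbb R^n\to\mathbb R^n$ and looks for $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Karamardian [9] studied (1) over a closed convex cone in a locally convex space, and solved it for continuous data under a coercivity condition relative to a compact convex set. Saigal [14] allowed $F$ to be multivalued in $\mathbb R^n$. Sahu et al. [13] considered multivalued mappings between topological vector spaces in duality. In that setting Kumar, Sahu and Pani [11, Theorem 3.1] obtained the existence theorem which is restated below as Theorem 3.1.

The argument in [11] starts from Ha's minimax inequality [6], which already solves the associated variational inequality on every compact convex set. It then uses a closedness lemma from [13], the finite intersection property, and the equivalence of the variational inequality with the complementarity problem. It also needs an interchange of quantifiers, which is left implicit there (see Remark 3.2).

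The theorem can also be reached by classical methods. One applies Allen's noncompact form [1] of Fan's inequality [4] to the function $\min_{y\in F(x)}\langle x-u,y\rangle$, after checking its lower semicontinuity in $x$. Kneser's minimax theorem [10] then makes $y$ independent of $u$. For related multivalued variational inequalities, see Browder [2, Theorem 6] and Park and Chen [12]. Gourdel et al. [5] recently treated the compact case in $\mathbb R^n$ by continuous approximation, Carathéodory's theorem and the Hartman–Stampacchia theorem.

The purpose of this paper is to prove the theorem of [11], under its original hypotheses, without these intermediate results. If there is no solution, compactness of the graph shows that finitely many points $u_1,\dots,u_n$ witness this failure on a compact convex set containing them. An explicit formula then defines a convex valued mapping of the simplex whose fixed point equation is contradictory.

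The ingredients have earlier sources. Adjoining finitely many points to the coercivity set is the device of [9] and [11]. For the reduction of a problem on a graph to one on a simplex, compare Ha [6]. Kakutani's theorem was applied to finite dimensional problems of this kind by Debreu [3], on a product of two convex sets. Our formula is a discrete step of the perturbed replicator equation, which Hofbauer and Sigmund [7] use to prove the existence of Nash equilibria. What we add is the combination, and in particular the observation that this step is affine in the value $y\in F(x)$. It therefore applies to a multivalued $F$ as it stands.

Section 2 states the problem and proves two standard facts. Section 3 contains the proof of the theorem and compares it with the earlier arguments.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, not necessarily locally convex, and $\langle\cdot,\cdot\rangle:X\times Y\to\mathbb R$ is bilinear. Cones are nonempty, so a closed convex cone $K\subset X$ contains $0$ and is closed under addition. Its polar is

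$$K^*=\{y\in Y:\langle k,y\rangle\ge 0\text{ for all }k\in K\}.$$

For $F:K\to 2^Y$, the *extended generalized complementarity problem* asks for a pair $(x,y)$ with

$$x\in K,\qquad y\in F(x)\cap K^*,\qquad \langle x,y\rangle=0. \tag{2}$$

For $C\subset K$ we write

$$\mathcal G(C)=\{(x,y):x\in C,\ y\in F(x)\}.$$

We denote by $\Delta$ the simplex $\{t\in\mathbb R^n:t_i\ge0,\ \sum_i t_i=1\}$.

**Definition 2.1.** The mapping $F$ is *upper semicontinuous* on $K$ if $\{x\in K:F(x)\subset W\}$ is open in $K$ for every open set $W\subset Y$.

The next two results are textbook material. Their usual proofs are included so that only Brouwer's theorem is assumed: every continuous mapping of $\Delta$ into itself has a fixed point.

**Lemma 2.2.** *Let $F$ be upper semicontinuous on $K$, and let $C\subset K$ and $E\subset Y$ be compact. If $F(x)$ is a closed subset of $E$ for each $x\in C$, then $\mathcal G(C)$ is closed in $C\times E$, and hence compact.*

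*Proof.* Let $(x,y)\in C\times E$ with $y\notin F(x)$. As $F(x)$ is compact and $Y$ is Hausdorff, there are disjoint open sets $V\ni y$ and $W\supset F(x)$. Then $\{x'\in K:F(x')\subset W\}\times V$ is a neighborhood of $(x,y)$ which misses $\mathcal G(C)$. $\square$

**Theorem 2.3** (Kakutani [8]). *If $T:\Delta\to2^\Delta$ has nonempty convex values and a closed graph, then $t\in T(t)$ for some $t\in\Delta$.*

*Proof.* Choose $q_s\in T(s)$ for each $s\in\Delta$. For $k\ge1$, cover $\Delta$ by open balls of radius $1/k$ centered at the points of a finite set $N_k\subset\Delta$. Let $f_k(t)$ be the mean of the points $q_s$, $s\in N_k$, with weights proportional to $\max\{0,\,1/k-\|t-s\|\}$. By Brouwer's theorem $f_k$ has a fixed point $t^k$, and along a subsequence $t^k\to t$.

Let $B$ be a closed ball of positive radius about $0$. Since the graph of $T$ is compact, $T(s)\subset T(t)+B$ for all $s$ near $t$. The set $T(t)+B$ is closed and convex, so it contains $t^k=f_k(t^k)$ for large $k$ in the subsequence, and therefore contains $t$. Shrinking $B$ gives $t\in T(t)$. $\square$

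## 3. Existence of Solutions for the Extended Generalized Complementarity Problem

The following statement has the hypotheses and the conclusion of [11, Theorem 3.1].

**Theorem 3.1.** *Let $K\subset X$ and $L\subset Y$ be closed convex cones such that $\langle\cdot,\cdot\rangle$ is continuous on $K\times L$. Suppose that $F:K\to2^Y$ satisfies the following conditions.*

*(i) $F$ is upper semicontinuous on $K$.*

*(ii) For every nonempty compact convex $C\subset K$ there is a compact convex $E\subset L$ such that $F(x)$ is a nonempty closed convex subset of $E$ whenever $x\in C$.*

*(iii) There is a nonempty compact convex $D\subset K$ such that every $x\in K\setminus D$ admits a point $z\in D$ with $\langle x-z,y\rangle>0$ for all $y\in F(x)$.*

*Then problem (2) has a solution.*

*Proof.* Suppose that it has none. By (ii), $\mathcal G(K)\subset K\times L$, so the sets

$$O_u=\{(x,y)\in\mathcal G(K):\langle x-u,y\rangle>0\},\qquad u\in K,$$

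are open in $\mathcal G(K)$. They also cover it. Indeed, let $(x,y)\in\mathcal G(K)$. If $\langle k,y\rangle<0$ for some $k\in K$, then $(x,y)\in O_{x+k}$. Otherwise $y\in K^*$, and since $(x,y)$ is not a solution, $\langle x,y\rangle>0$, that is, $(x,y)\in O_0$.

By Lemma 2.2, $\mathcal G(D)$ is compact, so it is covered by finitely many sets $O_{v_1},\dots,O_{v_m}$. The set $C=\operatorname{conv}(D\cup\{v_1,\dots,v_m\})\subset K$ is compact, being the image of the product of $D$ and a simplex under $(d,\lambda)\mapsto\lambda_0d+\sum_j\lambda_jv_j$. Let $E$ correspond to $C$ in (ii). By (iii), each pair of $\mathcal G(C)\setminus\mathcal G(D)$ lies in some $O_z$ with $z\in D$. Thus the sets $O_u$ with $u\in C$ cover the compact set $\mathcal G(C)$, and we can choose a finite subcover $O_{u_1},\dots,O_{u_n}$. A positive continuous function on $\mathcal G(C)$ has a positive minimum, so for some $\delta>0$,

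$$\max_{1\le i\le n}\langle x-u_i,y\rangle\ge\delta\qquad\text{for all }(x,y)\in\mathcal G(C). \tag{3}$$

For $t\in\Delta$ put $x(t)=\sum_it_iu_i\in C$. By Lemma 2.2, the set $Z=\{(t,y):t\in\Delta,\ y\in F(x(t))\}$ is closed in $\Delta\times E$, hence compact. The functions $p_i(t,y)=\langle x(t)-u_i,y\rangle$ are continuous on $Z$ and satisfy $\sum_it_ip_i(t,y)=0$. Choose $M$ with $|p_i|\le M$ on $Z$ for all $i$, and define

$$g_i(t,y)=\frac{t_i\,\big(M+p_i(t,y)\big)+\delta/n}{M+\delta},\qquad i=1,\dots,n. \tag{4}$$

These numbers are positive and have sum $1$, so $g=(g_1,\dots,g_n)$ maps $Z$ continuously into $\Delta$.

Let $T(t)=\{g(t,y):y\in F(x(t))\}$. This set is nonempty, and it is convex because $g$ is affine in $y$. The graph of $T$ is the image of $Z$ under $(t,y)\mapsto(t,g(t,y))$, so it is compact. Theorem 2.3 gives $(t,y)\in Z$ with $t=g(t,y)$, which by (4) means that

$$t_i\,\big(\delta-p_i(t,y)\big)=\delta/n>0,\qquad i=1,\dots,n.$$

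Hence $\langle x(t)-u_i,y\rangle<\delta$ for every $i$. This contradicts (3). $\square$

**Remark 3.2.** The proof in [11] finds a point $\bar x$ common to the sets

$$D_u=\{x\in D:\langle u-x,y\rangle\ge0\text{ for some }y\in F(x)\},\qquad u\in K.$$

This provides an element $y\in F(\bar x)$ for each $u$, whereas (2) requires one $y$ for all $u$. The step can be justified by a minimax theorem, as in the classical route through [1] and [10]. It does not arise above, because the sets $O_u$ consist of pairs $(x,y)$. For the same reason their openness is immediate from the continuity of the pairing, and no semicontinuity lemma for a minimum over $F(x)$ is needed.

**Remark 3.3.** Formula (4) is the Euler step of length $1/(M+\delta)$ for the equation $\dot t_i=t_i(p_i-n\varepsilon)+\varepsilon$ of [7], with $\varepsilon=\delta/n$. The margin $\delta$ in (3) makes it unnecessary to let $\varepsilon\to0$. The usual mappings, built from a projection or from positive parts, are not affine in $y$ and need not send $F(x)$ to a convex set. With (4), Kakutani's theorem applies on the simplex itself, with no second variable and no best response mapping.

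**Remark 3.4.** The use of Brouwer's theorem reflects the content of Theorem 3.1, which includes it. Let $f:\Delta\to\Delta$ be continuous, and let $r$ be the nearest point projection of $\mathbb R^n$ onto $\Delta$. Take $K=L=X=Y=\mathbb R^n$, $D=\Delta$ and $F(x)=\{x-f(r(x))\}$. Conditions (i) and (ii) are clear, and (iii) holds with $z=r(x)$ because

$$\langle x-r(x),\,x-f(r(x))\rangle\ge\|x-r(x)\|^2.$$

Since $K^*=\{0\}$, a solution of (2) satisfies $x=f(r(x))\in\Delta$, and so $x=f(x)$.

## Conclusion

The existence theorem of [11] follows, with no additional hypothesis, from two finite subcovers of compact parts of the graph and one fixed point in a simplex. Working with pairs $(x,y)$ removes the interchange of quantifiers, and the affine formula (4) replaces the inequalities of Ha and Fan.

## References

[1] G. Allen, *Variational inequalities, complementarity problems, and duality theorems*, J. Math. Anal. Appl., **58** (1977), 1–10.

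[2] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann., **177** (1968), 283–301.

[3] G. Debreu, *Market equilibrium*, Proc. Nat. Acad. Sci. U.S.A., **42** (1956), 876–878.

[4] K. Fan, *A minimax inequality and applications*, in: Inequalities III, Academic Press, New York (1972), 103–113.

[5] P. Gourdel, C. Le Van, N.-S. Pham, C. Tran Viet, *Hartman–Stampacchia theorem, Gale–Nikaido–Debreu lemma, and Brouwer and Kakutani fixed-point theorems*, arXiv:2604.05603 (2026).

[6] C. W. Ha, *On a minimax inequality of Ky Fan*, Proc. Amer. Math. Soc., **99** (1987), 680–682.

[7] J. Hofbauer, K. Sigmund, *Evolutionary game dynamics*, Bull. Amer. Math. Soc. (N.S.), **40** (2003), 479–519.

[8] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., **8** (1941), 457–459.

[9] S. Karamardian, *Generalized complementarity problem*, J. Optim. Theory Appl., **8** (1971), 161–168.

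[10] H. Kneser, *Sur un théorème fondamental de la théorie des jeux*, C. R. Acad. Sci. Paris, **234** (1952), 2418–2420.

[11] S. Kumar, B. K. Sahu, S. Pani, *Existence results for a class of generalized complementarity problems*, accepted for publication 17 July 2025.

[12] S. Park, M.-P. Chen, *Generalized variational inequalities of the Hartman–Stampacchia–Browder type*, J. Inequal. Appl., **2** (1998), 71–87.

[13] B. K. Sahu, O. Chadli, R. N. Mohapatra, S. Pani, *Existence of solutions for extended generalized complementarity problems*, Positivity, **25** (2021), 769–789.

[14] R. Saigal, *Extension of the generalized complementarity problem*, Math. Oper. Res., **1** (1976), 260–266.
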